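# Exactly Answering Top-k Typicality Queries over the Reals: Quadratic Lower Bounds and a Dichotomy for Analytic Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A top-k typicality query returns the k objects of a data set that have the largest kernel density. Hua et al., who introduced these queries, regarded exact answers as inherently quadratic and turned to approximation. We prove this for computation trees over the real numbers, with no complexity assumption, and we determine which analytic kernels are hard.

For the Gaussian kernel, finding the most typical of $n$ points *on a line* takes $\Theta(n^2)$ steps. The lower bound holds for errorless algorithms that may apply any real-analytic function of two variables at unit cost. It also holds for randomized algorithms with any constant success probability that use algebraic functions, exponentials, logarithms and trigonometric functions, even if the algebraic operations are free.

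In every fixed dimension $d\ge2$ we classify, for errorless algorithms, all scores $\sum_{o'}\varphi(\|o-o'\|^2)$ with $\varphi$ analytic on $(0,\infty)$. If $\varphi'$ is rational, exact queries take $O(n^{2-1/(25d)})$ steps. Otherwise they need $\Omega(n^2/\log n)$ steps, and $\Omega(n^2)$ if $\varphi'$ is transcendental. The lower bounds concern exact answers on real inputs and do not restrict approximation.

## 1. INTRODUCTION

Hua, Pei, Fu, Lin and Leung [15] proposed summarizing a data set by its most typical members, measuring typicality by a Gaussian kernel density estimate. They pointed out what separates this task from ordinary ranking: the score of an object depends on all the other objects. They asked how queries with such relative scores can be answered efficiently.

Their algorithms start from the premise that exact answers take quadratic time, which they support by analogy with the discrete 1-median problem. If distances come from a black box, the premise is easy to justify, since one close pair can be hidden among all pairs. In a database, however, objects have attributes, and an algorithm can read all of them in linear time. Nothing is then hidden, and any lower bound must be about computation itself.

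### 1.1 Motivating Examples

#### 1.1.1 One Attribute

Suppose typicality is computed on a single numerical attribute. The 1-median is then the ordinary median and takes linear time, so the analogy suggests that the query is easy. The fast Gauss transform [13] also approximates all scores quickly. Nevertheless, we show that the exact query is quadratic.

#### 1.1.2 Similar Kernels, Different Costs

Let $q$ denote squared distance. The kernels $e^{-q}$ and $1/(1+q)$ are both smooth and bell-shaped. In fixed dimension the first needs quadratic time and the second does not. Transcendence of the kernel does not explain the difference: in the plane, $\log q$ is easy, while $q^{-1/2}$ is hard. What matters is the derivative of the kernel.

#### 1.1.3 Finding the Best without Computing the Scores

A top-1 query asks only for the name of an object. An algorithm may prune objects, compare them indirectly, or test a random fingerprint of many scores at once. It need never compute a score. A lower bound for evaluating the scores therefore does not settle the question.

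### 1.2 Our Contributions

The model and the theorems are stated precisely in Section 2.

First, we prove a dichotomy for errorless algorithms in fixed dimension $d\ge2$. An analytic kernel admits exact queries in time $O(n^{2-\epsilon})$ for some $\epsilon>0$ if and only if its derivative is rational. The Gaussian kernel needs $\Theta(n^2)$ steps already for $d=1$.

Second, we show that exact ties are not the cause. For a class of algorithms that includes the real RAM with roots, exp and log, the same lower bounds hold on an open set of inputs with a unique answer.

Last, we allow errors. Suppose the derivative of the kernel is transcendental and satisfies an algebraic differential equation, as for the Gaussian, exponential and Matérn kernels. For algorithms built from algebraic and standard special functions, any constant success probability then needs $\Omega(n^2)$ non-algebraic operations. This holds for $d\ge2$, and for the Gaussian kernel also for $d=1$.

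#### 1.2.1 How Is This Study Different from Others?

We know of no published superlinear lower bound for this query in fixed dimension that is unconditional and lets the algorithm compute with coordinates. Our main step extracts $\Omega(n^2)$ independent quantities from one run of an algorithm that outputs only an index. We run the algorithm on data sets in which many objects tie. Its tests must pin down the manifold of ties, and the tangent space of that manifold encodes a kernel matrix.

Section 2 states the results and Section 3 reviews earlier work. Section 4 gives the subquadratic algorithm. Section 5 constructs the hard data sets. Sections 6 and 7 prove the errorless and bounded-error lower bounds.

## 2. TOP-K TYPICALITY QUERIES

### 2.1 Simple Typicality

**Definition 1 (Score).** Let $\varphi:(0,\infty)\to\mathbb R$ be real-analytic, and put $\psi=\varphi'$. For a finite set $S\subset\mathbb R^d$ and $o\in S$, let
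$$T(o)=\sum_{o'\in S\setminus\{o\}}\varphi(\|o-o'\|^2).$$
An object of largest score is a **winner**. A **top-k query** lists $k$ objects of largest score in order, breaking ties arbitrarily. ∎

Up to scaling and an additive constant, $\varphi(q)=e^{-q}$ gives the simple typicality of [15]. Every top-k answer names a winner, so we prove lower bounds for $k=1$.

### 2.2 Algorithms

**Definition 2 (Algorithm).** An **algorithm** consists of one rooted tree for each input size. Its *values* are the input coordinates and the results of earlier operations. There are four kinds of nodes.

* An **operation** computes $g(v,v')$ from two values. Here $g$ is any real-analytic function on an open subset of $\mathbb R^2$, and the arguments must lie in that subset. Each node may have its own $g$.
* A **test** partitions $\mathbb R$ into countably many points and open intervals, and branches on the cell that contains a given value.
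* A **coin** branches at random in two ways.
* A **leaf** names an object.

A **run** is a path from the root to a leaf, and its **cost** is its length. On each input the algorithm must reach a leaf with probability 1. It is **errorless** if every run names a winner. ∎

Constants and unary functions are special operations. The model covers the real RAM with roots, exp, log, trigonometric functions, floor and indirect addressing. Using $\varphi$ as an operation, brute force costs $O(n^2)$.

We use two restricted classes. *Definable* always means definable in the structure $\mathbb R_{\mathrm{an},\exp}$. Definable functions include semialgebraic functions, exp, log, arctan, and restrictions of analytic functions to compact boxes inside their domains.

**Definition 3 (Restricted algorithms).** An algorithm is **tame** if each test has finitely many cells and each operation is a definable function on a product of open intervals.

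It has **order $\Delta$** if, on each component of its domain, each operation is either algebraic or a function of one variable satisfying a nonzero algebraic differential equation of order at most $\Delta$. ∎

For example, the real RAM with roots, exp, log and arctan is tame. Adding sine, the error function and Bessel functions gives algorithms of bounded order.

### 2.3 Main Results

Lower bounds refer to inputs with at most $n$ objects, for all large $n$.

**Theorem 1 (Dichotomy).** *Fix $d\ge2$ and $\varphi$.*

*(a) If $\psi$ is rational, then all scores, and hence the answer to any top-k query, can be computed deterministically at cost $O(n^{2-1/(25d)})$. Only arithmetic, real constants, comparisons, log and arctan are used.*

*(b) If $\psi$ is algebraic but not rational, every errorless algorithm has an input on which every run costs $\Omega(n^2/\log n)$.*

*(c) If $\psi$ is transcendental, every errorless algorithm has an input on which every run costs $\Omega(n^2)$. This also holds for $d=1$ and $\varphi(q)=e^{-q}$.*

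We call the settings of (b) and (c) **hard**, and write $\mathrm{lb}(n)$ for $n^2/\log n$ or $n^2$ respectively.

**Theorem 2 (Ties are not needed).** *In a hard setting, let a tame algorithm be errorless on almost every input. Then there is a nonempty open set of inputs, each with a unique winner, on which every run costs $\Omega(\mathrm{lb}(n))$.*

**Theorem 3 (Bounded error).** *In the setting of Theorem 1(c), suppose that $\psi$ satisfies an algebraic differential equation. For every $\eta>0$ and $\Delta$ there is $c>0$ with the following property. If an algorithm of order $\Delta$ performs at most $cn^2$ non-algebraic operations in every run, then on some input with a unique winner it succeeds with probability at most $\eta$.*

## 3. RELATED WORK

### 3.1 Typicality Queries and the 1-Median Problem

Typicality queries come from [15, 16]. For the discrete 1-median, Newling and Fleuret [18] give an exact algorithm that is subquadratic under distributional assumptions. Chang [8] proves lower bounds on the number of distance queries in general metrics.

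#### How Is Our Study Related?

Our algorithms see the coordinates, so query lower bounds do not apply. Our results are for worst-case inputs.

### 3.2 Kernel Sums

Kernel sums can be approximated quickly in low dimension [13], and by hashing in high dimension [9]. Backurs, Indyk and Schmidt [4] prove hardness of high-precision kernel computations under the Strong Exponential Time Hypothesis. Under the same hypothesis, Alman, Chu, Schild and Song [2] classify kernels by their approximability by polynomials. These hardness results need the dimension to grow with $n$.

Sums of rational terms can be evaluated exactly through multipoint evaluation of polynomials [1, 17, 19].

#### How Is Our Study Related?

Our lower bounds are unconditional and hold in dimension one or two, but only for exact answers. Theorem 1(a) adapts the technique of [1, 17, 19], with rectangular matrix multiplication used as in [23]. The lower bounds are the main contribution.

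### 3.3 Lower Bounds over the Reals

The closest earlier result is by Shamos and Yuval [21], who show that computing the mean distance among $n$ points needs quadratically many square roots. Rabin [20], Ben-Or [5], and Grigoriev and Vorobjov [14] give lower bounds for decision and computation trees.

We borrow four ideas. Counting parameters by transcendence degree is classical [7]. The monomial count in Lemma 4 is the method of Shoup and Smolensky [22]. Perturbing an equation to avoid its multiplicities follows Bürgisser [6]. The use of derivations in Section 7 is in the tradition of Ax [3].

#### How Is Our Study Related?

The bound in [21] is for evaluating one algebraic function. We treat selection and every analytic kernel, and Theorem 1 allows arbitrary analytic operations. Counting tests cannot give our results, since $n-1$ comparisons suffice once the scores are known.

## 4. A SUBQUADRATIC EXACT ALGORITHM

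**Proof of Theorem 1(a).** By partial fractions, $\varphi$ is a fixed linear combination of terms of three types:

* a rational function with no pole in $(0,\infty)$;
* $\log|q-\rho|^2$ with $\rho\in\mathbb C\setminus(0,\infty)$;
* $\operatorname{Arg}(q-\rho)$ with $\rho\notin\mathbb R$.

Split $S$ into $O(n/b)$ blocks of at most $b$ objects. Pairs within a block are handled directly, at total cost $O(nb)$.

Fix a block, and let $x$ be an object outside it. The block's contribution to a term of the first type is a quotient of two polynomials in $x$ of degree $O(b)$. The complex polynomial $\prod_y(\|x-y\|^2-\rho)$, with $y$ ranging over the block, determines the contribution to a term of the second type. For the third type it determines the contribution modulo $2\pi$.

To find the multiple of $2\pi$, use
$$\operatorname{Arg}(q-\rho)=\operatorname{Im}\int_{-1}^{\rho}\frac{d\gamma}{\gamma-q}.$$
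The segment of integration has positive distance from $[0,\infty)$. A Riemann sum with $O(b)$ nodes therefore has error at most $1/b$, uniformly in $q>0$. Summing it over the block gives a quotient of polynomials in $x$ of degree $O(b^2)$ that is within $1<\pi$ of the true contribution. Binary search then finds the multiple.

Each block thus needs $O(1)$ polynomials with $O(b^{2d})$ coefficients, and these can be built at cost $O(b^{2d+2})$. Evaluating all of them at all objects is one product of an $n\times O(b^{2d})$ matrix and an $O(b^{2d})\times O(n/b)$ matrix.

Coppersmith [10] shows that an $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix can be multiplied in $N^{2+o(1)}$ operations. Take $b=\lceil n^{1/(22d)}\rceil$ and $N=\Theta(n/b)$. Then $O(b)$ such products suffice, and the total cost is $n^{2+o(1)}/b$. ∎

## 5. HARD DATA SETS

From now on we are in a hard setting. By embedding, we may assume that $d=2$, or that $d=1$ and $\varphi(q)=e^{-q}$. We take $n=Lm$, where $L\ge7$ is a constant and $m$ is large, and we put $r=m-1$.

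### 5.1 Tie Families

**Definition 4 (Tie family).** The objects are divided into $m$ **candidates** $x_0,\dots,x_r$, at most $2m$ **helpers**, and $\nu\ge(L-3)m$ **spectators** $y_1,\dots,y_\nu$. The input coordinates are split as $p=(z,w)$, where $z\in\mathbb R^r$ consists of helper coordinates. Put
$$u_i=T(x_0)-T(x_i)\quad(1\le i\le r),\qquad A=\partial u/\partial z.$$
A **tie family** is such a division together with an input $p_0=(z_0,w_0)$ at which the winners are exactly the candidates and $A$ is invertible. ∎

**Lemma 1.** *A tie family exists.*

**Proof.** It suffices to find an input whose winners are the candidates, such that the Jacobian of their $m$ scores with respect to the helper coordinates has rank $m$. The Jacobian of $u$ then has rank $r$, and we choose $r$ independent columns.

*The line.* Put $x_i=iH$, with helpers at $x_i-1$ and $x_i+t_i$. Put the spectators at further multiples of $H$. As $H\to\infty$, the score of $x_i$ tends to $e^{-1}+e^{-t_i^2}$, in $C^1$ near $t=(1,\dots,1)$. So for large $H$ there is a nearby $t$ at which all candidates score $2/e$ and the Jacobian is invertible. Helpers score about $e^{-1}+e^{-4}$, and spectators score about $0$.

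*The plane.* Take $L$ concentric regular $m$-gons with radii $\rho_1>\dots>\rho_L>0$ and phases $\theta_1,\dots,\theta_L$. The points of polygon $a$ have a common score $S_a$. Put
$$h(\rho,\rho',\theta)=\varphi(\rho^2+\rho'^2-2\rho\rho'\cos\theta).$$
For $k\ge1$, the $k$-th Fourier coefficient of $h$ in $\theta$ is
$$h_k=\varphi^{(k)}(\rho^2)(-\rho\rho')^k/k!+O(\rho'^{\,k+1})\qquad(\rho'\to0).$$
Since $\varphi$ is not a polynomial, $h_k\not\equiv0$. With $\omega=e^{2\pi\sqrt{-1}/m}$, define
$$E_k(\rho,\rho',\theta)=\sum_{j=0}^{m-1}\omega^{-jk}\,\partial_\theta h(\rho,\rho',\theta+2\pi j/m),\qquad1\le k\le m.$$
The $k$-th Fourier coefficient of $E_k$ is $\sqrt{-1}\,mk\,h_k$. Hence $E_k$ is not constant in $\theta$.

Differentiate the scores on polygon $a$ with respect to the angles of the individual points on polygon $b\ne a$. The result is a circulant matrix with eigenvalues $E_k(\rho_a,\rho_b,\theta_b-\theta_a)$. It is therefore invertible for generic parameters.

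For a third polygon $c$, the derivative $\partial S_a/\partial\theta_c=E_m(\rho_a,\rho_c,\theta_c-\theta_a)$ depends on $\theta_a$, whereas $\partial S_b/\partial\theta_c$ does not. So $S_a\not\equiv S_b$.

All these functions are analytic on a connected parameter domain. We can therefore choose parameters for which all the circulants are invertible and the $S_a$ are distinct. The polygon of highest score gives the candidates, another gives the helpers, and the rest give the spectators. ∎

By the implicit function theorem there are a closed box $B$ around $z_0$, an open box $Q$ around $w_0$, and a map $Z$, analytic near $\overline Q$, with
$$Z(Q)\subset\operatorname{int}B,\qquad u(Z(w),w)=0.$$
We take $B$ and $Q$ so small that, on $B\times Q$, the objects are distinct, $A$ is invertible, and only candidates can win. Let $W=\{(Z(w),w):w\in Q\}$ be the manifold of ties.

**Lemma 2 (Winning regions are pointed).** *After shrinking $B$ and $Q$, each candidate $x_c$ has a bounded open box $\Lambda_c\subset\mathbb R^r$ and a constant $\kappa>0$ such that*
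$$\ell\cdot(z-Z(w))\ge\kappa\,\|z-Z(w)\|\tag{1}$$
*whenever $\ell\in\Lambda_c$ and $x_c$ is a winner at $(z,w)\in B\times Q$.*

**Proof.** The vector $u^c=(T(x_c)-T(x_i))_{i\ne c}$ is an invertible linear image of $u$. So $A^c=\partial u^c/\partial z\,(p_0)$ is invertible.

Put $\zeta=z-Z(w)$. For any $\epsilon>0$, shrinking the boxes gives $\|u^c-A^c\zeta\|_1\le\epsilon\|\zeta\|$. Let $\ell_0$ be the sum of the rows of $A^c$. If $x_c$ wins, then $u^c\ge0$, so
$$\ell_0\cdot\zeta\ge\|u^c\|_1-\epsilon\|\zeta\|\ge\|A^c\zeta\|_1-2\epsilon\|\zeta\|\ge2\kappa\|\zeta\|$$
for suitable $\epsilon$ and $\kappa$. Take $\Lambda_c$ within distance $\kappa$ of $\ell_0$. ∎

### 5.2 Independence of the Kernel Values

The coordinates of candidates and spectators are part of $w$, so they vary freely on $W$. Put $q_{ij}=\|x_i-y_j\|^2$. We work with meromorphic functions of $w$ near any point of $Q$. Let $\mathbb F_{ij}$ be the field generated by $\mathbb R(w)$ and all $\varphi^{(k)}(q_{i'j'})$ with $k\ge1$ and $(i',j')\ne(i,j)$.

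**Lemma 3.** *If $\psi$ is transcendental, then $\psi(q_{ij})$ is transcendental over $\mathbb F_{ij}$. If $\psi$ is algebraic but not rational, then $\psi(q_{ij})\notin\mathbb F_{ij}$.*

**Proof.** *The line.* A polynomial relation would have the form $\sum_k p_k(w)e^{g_k(w)}=0$ with nonzero polynomials $p_k$. Each $g_k$ is an integer combination of the $q_{i'j'}$, and its multiplier of $q_{i'j'}$ can be read from the coefficient of $x_{i'}y_{j'}$. So the differences of the $g_k$ are nonconstant. Restricting to a generic line and comparing growth rules out the relation.

*The plane, $\psi$ transcendental.* Suppose $\sum_kc_k\psi(q_{ij})^k=0$, where the $c_k$ are polynomials in the generators of $\mathbb F_{ij}$ and are not all identically zero. Choose a configuration at which some $c_k\ne0$. Freeze all objects except $x_i$ and $y_j$, and call their initial positions $x^*$ and $y^*$.

Move $x_i$ on the circle through $x^*$ centered at $y^*$. Move $y_j$ on the circle through $y^*$ centered at $x^*$. Parametrize the circles rationally by the tangents $\alpha,\beta$ of the half-angles. Then $q=q_{ij}$ is a rational function of $(\alpha,\beta)$, and
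$$q(\alpha,0)=q(0,\beta)=q(0,0).$$
The function $q$ is not constant, since rotations by $\theta$ and $-\theta$ multiply it by $(2\cos\theta-1)^2$.

Put $f=\psi(q(\alpha,\beta))$. By the chain rule and the displayed identity, every Taylor coefficient of $f$ in $\beta$ lies in $\mathbb R(\alpha)$. Likewise, every Taylor coefficient in $\alpha$ lies in $\mathbb R(\beta)$.

No generator of $\mathbb F_{ij}$ involves both moving points. So each $c_k$ is a finite sum of products of an analytic function of $\alpha$ and an analytic function of $\beta$. Among the first factors choose a basis $e_a(\alpha)$ of their span over $\mathbb R(\alpha)$. Among the second choose a basis $e'_b(\beta)$ of their span over $\mathbb R(\beta)$. After clearing denominators, the relation becomes
$$\sum_ae_a(\alpha)\sum_be'_b(\beta)\,G_{ab}=0,\qquad G_{ab}=\sum_kp_{kab}(\alpha,\beta)f^k,$$
with polynomials $p_{kab}$ that are not all zero.

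The $\beta$-coefficients of each inner sum lie in $\mathbb R(\alpha)$. By independence of the $e_a$, each inner sum vanishes. The $\alpha$-coefficients of each $G_{ab}$ lie in $\mathbb R(\beta)$. By independence of the $e'_b$, each $G_{ab}$ vanishes. Thus $f$ is algebraic over $\mathbb R(\alpha,\beta)$.

Fix a generic small $\beta$. Then $\psi(q)$ is algebraic over $\mathbb R(\alpha)$, which is algebraic over $\mathbb R(q)$. So $\psi$ is algebraic, a contradiction.

*The plane, $\psi$ algebraic.* All derivatives of $\psi$ lie in $\mathbb R(q,\psi)$. Let $\Sigma$ be the finite set of points of $\mathbb C$ over which $\mathbb C(q,\psi)/\mathbb C(q)$ ramifies. It is nonempty, because $\mathbb C$ is simply connected and $\psi$ is not rational.

Suppose $\psi(q_{ij})\in\mathbb F_{ij}$, and choose a generic configuration. Replace $x_i$ by $x_i+a(1,\sqrt{-1})$, where $a$ is a small complex variable. The relation persists by analytic continuation. Each $q_{ij'}$ becomes $|e_{j'}|^2+2ae_{j'}$, where $e_{j'}\ne0$ is $x_i-y_{j'}$ read as a complex number. The other $q_{i'j'}$ stay constant.

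As a function of $a$, the value $\psi(q_{ij'})$ has the finite branch set
$$\{(\gamma-|e_{j'}|^2)/(2e_{j'}):\gamma\in\Sigma\}.$$
For generic spectators these sets are pairwise disjoint. So the field generated over $\mathbb C(a)$ by the functions with $j'\ne j$ is unramified over the branch set of $\psi(q_{ij})$. It therefore cannot contain $\psi(q_{ij})$. ∎

### 5.3 Runs on Tied Data

Fix an algorithm and a run $\pi$. Let $\Omega_\pi$ be the open set of inputs at which all operations of $\pi$ are defined and all its open-interval outcomes hold. Let $P_\pi=\sum(v-a)^2$, summed over the outcomes of $\pi$ of the form $v=a$. With the coins of $\pi$, an input follows $\pi$ exactly when it lies in $\Omega_\pi$ and $P_\pi=0$.

Call $w^*\in Q$ **regular** if, for every run $\pi$ on $p^*=(Z(w^*),w^*)$, the function $P_\pi$ vanishes on a neighborhood of $p^*$ in $W$. There are countably many runs, and a nonzero analytic function on a connected open set has a null zero set. Hence almost every $w^*$ is regular.

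## 6. ERRORLESS ALGORITHMS

In this section $L=7$, so $\nu\ge4m$. We use the following standard consequences of the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ [11, 12].

* A definable set has finitely many components, each definable, and its boundary is null. In particular, it contains an open box if it has positive measure.
* A definable function is $C^1$ outside a null set.
* In a definable family of functions of one variable, each function is $C^1$ and monotone on each of a uniformly bounded number of intervals, which cover its domain apart from boundedly many points.

### 6.1 The Tangent Space of the Ties

**Lemma 4.** *Let an analytic function $F(z,w)$ be computed on an open set by a straight-line program with $\sigma$ operations. Suppose that, for almost every $w$ in an open box $Q'\subset Q$, the Jacobian $DZ(w)$ is a limit of matrices $-F_{zz}^{-1}F_{zw}$ evaluated at points of that set. Then $\sigma=\Omega(\mathrm{lb}(n))$.*

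**Proof.** Treat the five first and second partial derivatives of each operation as indeterminates. This gives a vector $\vartheta$ of $5\sigma$ indeterminates. By the chain rule and induction, the gradient of the $k$-th computed value has entries that are polynomials in $\vartheta$ of degree at most $k$. Its Hessian has degree at most $2k$.

Let $y$ be the vector of first coordinates of the spectators. Put $b=\partial u/\partial y$, a matrix with $M=r\nu$ entries
$$b_{ij}=2(y_j-x_0)_1\,\psi(q_{0j})-2(y_j-x_i)_1\,\psi(q_{ij}).$$
Differentiating $u(Z(w),w)=0$ gives $b=-A\,\partial Z/\partial y$. So, for almost every $w\in Q'$, the matrix $b(w)$ lies in the closure of the image of the polynomial map
$$\Gamma(A',\vartheta)=A'\cdot\operatorname{adj}F_{zz}(\vartheta)\cdot F_{zy}(\vartheta).$$
Here $A'$ is an $r\times r$ matrix of indeterminates, which absorbs the factor $A/\det F_{zz}$. Consequently, every real polynomial that vanishes on the image of $\Gamma$ vanishes identically at $b(w)$.

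Every entry of $b$ other than $b_{ij}$ lies in $\mathbb F_{ij}$. Moreover, $b_{ij}$ is a nonconstant affine function of $\psi(q_{ij})$ over that field.

Suppose $\psi$ is transcendental. By Lemma 3 the entries of $b$ are algebraically independent over $\mathbb R$, hence so are those of $\Gamma$. Therefore $r^2+5\sigma\ge r\nu$, and $\sigma=\Omega(n^2)$.

Suppose $\psi$ is algebraic. By Lemma 3, no entry of $b$ lies in the field generated by the others. By induction on the number of entries, the $2^M$ multilinear monomials in the entries of $b$ are linearly independent over $\mathbb R$. The same then holds for $\Gamma$.

Those monomials have degree at most $M$ in $A'$ and at most $2\sigma rM$ in $\vartheta$. Since $M\ge4r^2$,
$$2^M\le\binom{M+r^2}{r^2}(2\sigma rM+1)^{5\sigma}\le(5e)^{M/4}(2\sigma rM+1)^{5\sigma}.$$
As $(5e)^{1/4}<2^{0.95}$, we obtain $\sigma=\Omega(n^2/\log n)$. ∎

The tests of a run may vanish to very high order on $W$, so their derivatives on $W$ need not reveal $DZ$. We recover it from nearby minimizers.

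**Lemma 5.** *Let $F$ be definable and computed on an open set $\Omega$ by a straight-line program with $\sigma$ operations. Let $\Lambda\subset\mathbb R^r$ and $Q'\subset Q$ be bounded open boxes. Let $z_\tau(\ell,w)$, for $0<\tau<1$, be a definable family, and let $c(\tau)\ne0$. Suppose that for each $(\ell,w)\in\Lambda\times Q'$ we have $z_\tau\to Z(w)$ as $\tau\to0$, and that for all small $\tau$*
$$(z_\tau,w)\in\Omega,\qquad\nabla_zF(z_\tau,w)=-c(\tau)\,\ell.\tag{2}$$
*Then $\sigma=\Omega(\mathrm{lb}(n))$.*

**Proof.** Let $f_\tau$ be one coordinate of $z_\tau-Z$. This family is definable and tends to $0$ pointwise, hence in measure.

On each segment parallel to a $w$-axis, $f_\tau$ has at most $C$ monotone pieces, with $C$ independent of $\tau$ and of the segment. On one piece, the integral of $|f_\tau'|$ over $\{|f_\tau|\le\epsilon\}$ is at most $2\epsilon$. So the set where $|f_\tau|\le\epsilon$ and $|f'_\tau|>\sqrt\epsilon$ has length at most $2C\sqrt\epsilon$ on each segment.

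By Fubini's theorem, $\partial_wz_\tau\to DZ$ in measure. Along some sequence $\tau_k\to0$ the convergence holds almost everywhere.

For each $k$, the set of $(\ell,w)$ satisfying (2) is definable. Hence, for almost every $(\ell,w)$ and all large $k$, equation (2) holds on a neighborhood on which $z_{\tau_k}$ is $C^1$. Differentiating in $\ell$ gives $F_{zz}\,\partial_\ell z_{\tau_k}=-c(\tau_k)I$, so $F_{zz}$ is invertible. Differentiating in $w$ gives $\partial_wz_{\tau_k}=-F_{zz}^{-1}F_{zw}$. Now apply Lemma 4. ∎

### 6.2 Arbitrary Analytic Operations

**Proof of Theorem 1(b) and (c).** Take a regular $w^*$ and any run $\pi$ on $p^*=(Z(w^*),w^*)$. Let $s$ be its cost and $x_c$ its answer.

Choose a closed box $B'\subset B$ around $Z(w^*)$ and an open box $Q'\subset Q$ around $w^*$. Take them so small that
$$B'\times\overline{Q'}\subset\Omega_\pi,\qquad Z(Q')\subset\operatorname{int}B',\qquad P_\pi(Z(w),w)=0\ \text{ on }Q'.$$
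The restriction of $P_\pi$ to this compact box is definable, whatever the operations are. It is computed by $O(s)$ operations. Since the algorithm is errorless, $x_c$ wins at every zero of $P_\pi$ in $B'\times Q'$.

For $\ell\in\Lambda_c$ and $w\in Q'$, let $z_\tau$ be the lexicographically least minimizer over $B'$ of
$$\ell\cdot z+P_\pi(z,w)/\tau.$$
Comparison with $z=Z(w)$ gives $P_\pi(z_\tau,w)=O(\tau)$ and $\ell\cdot z_\tau\le\ell\cdot Z(w)$. So any limit point $z^*$ of $z_\tau$ is a zero of $P_\pi(\cdot,w)$ with $\ell\cdot(z^*-Z(w))\le0$. Inequality (1) forces $z^*=Z(w)$.

Thus $z_\tau\to Z(w)$, and for small $\tau$ the minimizer is interior. Equation (2) holds with $F=P_\pi$ and $c(\tau)=\tau$. Lemma 5 gives $s=\Omega(\mathrm{lb}(n))$. ∎

### 6.3 Inputs with a Unique Winner

**Proof of Theorem 2.** Let $U$ be the open subset of $\operatorname{int}B\times Q$ on which $x_0$ is the unique winner. Suppose almost every input in $U$ has a run of cost at most $s$. We show that $s=\Omega(\mathrm{lb}(n))$.

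A tame algorithm has finitely many such runs $\pi$, and each $\Omega_\pi$ has finitely many components. On each component, $P_\pi$ vanishes either identically or only on a null set. So, up to a null set, $U$ is covered by finitely many components on which $P_\pi\equiv0$ and whose run answers $x_0$. On such a component $x_0$ wins almost everywhere. By continuity it wins at all points of the component in $B\times Q$.

Because $A$ is invertible, $Z(w)$ lies in the closure of the fiber $U_w$ for each $w\in Q$. By Fubini's theorem, one of our components $\Omega^\circ$ satisfies $Z(w)\in\overline{\Omega^\circ_w}$ for a set of $w$ of positive measure. That set is definable, so it contains an open box $Q'$.

The run belonging to $\Omega^\circ$ imposes $O(s)$ conditions that a value $v$ lie in an open interval. They come from its tests and from the domains of its operations. Let $F=\sum1/|v-e|$, summed over these conditions and the finite endpoints $e$ of their intervals. This function is definable and is computed on $\Omega^\circ$ by $O(s)$ operations.

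For $\ell\in\Lambda_0$ and $w\in Q'$, minimize $\ell\cdot z+\tau F(z,w)$ over $B\cap\Omega^\circ_w$. The sublevel sets are compact. Indeed, along a convergent sequence with $F$ bounded, induction along the run shows that each value converges to a point inside its intervals. The limit therefore lies in $\Omega_\pi$, and hence in $\Omega^\circ$.

Let $z_\tau$ be the lexicographically least minimizer. Since $F\ge0$, we have $\limsup_{\tau\to0}\ell\cdot z_\tau\le\ell\cdot z'$ for every $z'\in B\cap\Omega^\circ_w$. Letting $z'\to Z(w)$ and using (1) shows that $z_\tau\to Z(w)$. Equation (2) holds with $c(\tau)=1/\tau$, and Lemma 5 gives $s=\Omega(\mathrm{lb}(n))$.

So if $s$ is a small enough constant multiple of $\mathrm{lb}(n)$, the inputs in $U$ with no run of cost at most $s$ have positive measure. They form a definable set intersected with the open set $U$, so they include an open set. ∎

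## 7. ALGORITHMS THAT MAY ERR

A randomized algorithm need not pin down $W$. It could, for instance, test whether one random combination of the $u_i$ vanishes. We show that a cheap run cannot notice a small change in $u_i$, for most $i$.

Assume the hypotheses of Theorem 3. Fix a regular $w^*$ and a run $\pi$ on $p^*=(Z(w^*),w^*)$ with at most $s$ non-algebraic operations. For small $\epsilon$, let $p_i(\epsilon)$ be the input near $p^*$ with
$$w=w^*,\qquad u_i=-\epsilon,\qquad u_{i'}=0\ \ (i'\ne i).$$
For $\epsilon>0$ its unique winner is $x_i$.

### 7.1 The Field of a Run

Let $\mathcal M$ be the field of germs of meromorphic functions of $w$ at $w^*$. A function analytic near $p^*$ gives an element of $\mathcal M$ by restriction to $W$. For such a function $G$, let $\widehat G\in\mathcal M[[\zeta,\xi]]$ be the Taylor series of $G(Z(w)+\zeta,w+\xi)$.

Let $K$ consist of the elements of $\mathcal M$ that are algebraic over the field generated by $\mathbb R$ and the following:

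* the input coordinates;
* all $g^{(k)}(v)$ with $k\ge0$, for each non-algebraic operation $g(v)$ of $\pi$;
* all $\varphi^{(k)}(q)$ with $k\ge1$, where $q$ is the squared distance between a candidate and another candidate or a helper, or between $x_0$ and a spectator.

**Lemma 6.** *The transcendence degree $t$ of $K$ over $\mathbb R$ is at most $C(s+n+m^2)$, where $C$ depends only on $\varphi$ and $\Delta$. Moreover, $\widehat{P_\pi}\in K[[\zeta,\xi]]$.*

**Proof.** If $g$ satisfies an algebraic differential equation of order at most $\Delta$, then any $\Delta+2$ of its derivatives are algebraically dependent over $\mathbb R$. Such relations survive substitution. The same applies to $\psi$ with its own order, and the bound on $t$ follows.

For the second claim, use the chain rule and induction along $\pi$. It suffices that each operation and each of its partial derivatives, evaluated at arguments $v,v'\in K$, lie in $K$. For non-algebraic operations this holds by definition.

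An algebraic operation, or any derivative of one, is locally a root of an irreducible polynomial whose coefficients are coprime polynomials in the two arguments. If these coefficients do not all vanish at $(v,v')$, the value is algebraic over $\mathbb R(v,v')$. Otherwise $(v,v')$ is one of their finitely many common zeros. Then $v$, $v'$ and the value are real constants. ∎

### 7.2 Most Candidates Go Unnoticed

**Lemma 7.** *There is a set $J\subset\{1,\dots,r\}$ with $|J|\le t/\lfloor\nu/2\rfloor$ such that $P_\pi(p_i(\epsilon))=0$ for all $i\notin J$ and all small $\epsilon$.*

**Proof.** *Step 1: derivations.* For $1\le i\le r$ and $1\le j\le\nu$, Lemma 3 gives a derivation $\delta_{ij}$ of $\mathcal M$ that vanishes on $\mathbb F_{ij}$ and sends $\psi(q_{ij})$ to $1$. Here we use that derivations extend to larger fields in characteristic zero.

For $D\in\mathcal M^{r\times\nu}$, put $\delta_D=\sum D_{ij}\delta_{ij}$. Let $\mathcal D$ be the space of those $D$ for which $\delta_D$ vanishes on $K$. It suffices to vanish on a transcendence basis of $K$. So the orthogonal complement $\mathcal N=\mathcal D^\perp$ has dimension at most $t$ over $\mathcal M$.

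Let derivations act on power series coefficientwise. The constant term of $\widehat u_i$ is zero. Its other coefficients lie in $K$, apart from the contributions of the pairs $(x_i,y_j)$. Hence, for $D\in\mathcal D$,
$$\delta_D\widehat u_i=-\sum_jD_{ij}\lambda_{ij},\qquad\lambda_{ij}=\Phi_{ij}(\widehat q_{ij}-q_{ij}),\tag{3}$$
where
$$\Phi_{ij}(X)=\sum_{k\ge1}\delta_{ij}\big(\varphi^{(k)}(q_{ij})\big)\frac{X^k}{k!}=X+\cdots.$$
The series $\lambda_{ij}$ involves only the increments of $x_i$ and $y_j$.

Let $\mathbb L$ be the fraction field of $\mathcal M[[\xi]]$. Let $R_i\in\mathbb L^{r\times\nu}$ have $i$-th row $(\lambda_{ij})_j$ and all other rows zero. Call $c\in\mathbb L^r$ a *relation* if $\sum_ic_iR_i\in\mathcal N\otimes\mathbb L$. By (3), this is equivalent to $\sum_ic_i\,\delta_D\widehat u_i=0$ for all $D\in\mathcal D$. Define $J$ to be the union of the supports of all relations.

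*Step 2: indices outside $J$.* Let $\mathcal G$ be the set of functions $G$, analytic near $p^*$, that vanish on $W$ near $p^*$ and satisfy $\widehat G\in K[[\zeta,\xi]]$. By regularity and Lemma 6, $P_\pi\in\mathcal G$.

Consider the vector fields
$$V_i=\sum_a(A^{-1})_{ai}\,\frac{\partial}{\partial z_a}.$$
They satisfy $V_iu_i=1$ and $V_iu_{i'}=0$ for $i'\ne i$. The matrix $A$ involves only candidate–helper pairs, so the Taylor coefficients of $A$ and $A^{-1}$ lie in $K$.

Let $\widehat Z(\xi)$ be the Taylor series of $Z(w+\xi)-Z(w)$. For $G\in\mathcal G$ we have $\widehat G(\widehat Z,\xi)=0$, and also $\widehat u(\widehat Z,\xi)=0$. Apply $\delta=\delta_D$ with $D\in\mathcal D$. Since $\delta\widehat G=0$, the chain rule gives
$$\widehat G_\zeta(\widehat Z,\xi)\,\delta\widehat Z=0,\qquad\widehat A(\widehat Z,\xi)\,\delta\widehat Z=-\delta\widehat u.$$
Eliminating $\delta\widehat Z$ shows that $c_i=\widehat{V_iG}(\widehat Z,\xi)$ defines a relation. For $i\notin J$ we get $c_i=0$, so $V_iG\in\mathcal G$.

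By induction, $V_i^kP_\pi(p^*)=0$ for all $k$. The curve $p_i(\epsilon)$ is the integral curve of $-V_i$ through $p^*$, so the analytic function $P_\pi$ vanishes along it.

*Step 3: the size of $J$.* Let $\partial_i$ denote differentiation with respect to the increment of the first coordinate of $x_i$. It preserves $\mathcal N\otimes\mathbb L$ and annihilates $R_{i'}$ for $i'\ne i$. For each $i\in J$, differentiate a relation with $c_i\ne0$. This gives
$$c_i\,\partial_iR_i+\sum_{i'}(\partial_ic_{i'})R_{i'}\in\mathcal N\otimes\mathbb L.\tag{4}$$

Take $\mu=\lfloor\nu/2\rfloor$ independent copies $\xi^{(1)},\dots,\xi^{(\mu)}$ of the variables, and work over the fraction field of power series in all of them. We claim that the copies of all the $R_i$ and $\partial_iR_i$ are linearly independent. Given the claim, the copies of (4) are $\mu|J|$ independent vectors in a space of dimension at most $t$, which proves the lemma.

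Different indices $i$ occupy different rows, so fix $i$. We must show that the $2\mu\times\nu$ matrix with $j$-th column
$$\big(\lambda_{ij}(\xi^{(k)}),\ \partial_i\lambda_{ij}(\xi^{(k)})\big)_{k\le\mu}$$
has rank $2\mu$. Suppose the first $j-1<2\mu$ columns are independent. Some nonzero vector $(a_k,b_k)_k$ is orthogonal to them, and it can be chosen not to involve the increments of $y_j$. It suffices to show that it is not orthogonal to column $j$.

If it were, then for each $k$ the series $a_k\lambda_{ij}+b_k\partial_i\lambda_{ij}$ in the $k$-th copy would be independent of the increment of $y_j$. Write $e$ for $x_i-y_j$ including the increments.

* In the plane, $\lambda_{ij}$ is a function of $\|e\|^2$, and $\partial_i\lambda_{ij}=2e_1\Phi_{ij}'$. Apply the infinitesimal rotation of $y_j$ about $x_i$. It annihilates $\lambda_{ij}$ and sends $\partial_i\lambda_{ij}$ to $\pm2e_2\Phi'_{ij}\ne0$. So $b_k=0$. Since $\lambda_{ij}$ depends on $y_j$, also $a_k=0$.
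* On the line, $\Phi_{ij}(X)=1-\exp(-X)$. Differentiating in $y_j$ and cancelling the exponential gives $-2a_ke+b_k(4e^2-2)=0$. So again $a_k=b_k=0$.

This contradicts the choice of a nonzero vector and proves the claim. ∎

### 7.3 The Success Probability

**Proof of Theorem 3.** Fix a regular $w^*$. Choose finitely many runs on $p^*$ with total probability at least $1-\eta/2$.

Consider one of these runs $\pi$, with its set $J$. For $i\notin J$ and small $\epsilon>0$, the input $p_i(\epsilon)$ follows $\pi$ under the same coins. Indeed, the open conditions persist by continuity, and the equalities persist by Lemma 7. One $\epsilon$ serves all the chosen runs.

The answer of $\pi$ is correct for at most one $i$. Averaged over $i\in\{1,\dots,r\}$, the success probability on $p_i(\epsilon)$ is therefore at most
$$\frac\eta2+\frac{1+\max_\pi|J|}{r}\le\frac\eta2+C'\Big(\frac{Ls}{n^2}+\frac1m+\frac1L\Big).$$
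Here we used Lemmas 6 and 7, together with $n=Lm$ and $\nu\ge n/2$. The constant $C'$ depends only on $\varphi$ and $\Delta$.

Choose $L$ large and then $c$ small. For $s\le cn^2$ and large $n$, the bound is at most $\eta$. So some $p_i(\epsilon)$ is the required input. ∎

## 8. CONCLUSIONS

Over the reals, the brute-force algorithm of [15] is optimal up to a constant factor for exact Gaussian typicality, even on one attribute. With the standard operations, allowing a constant probability of error does not help. For errorless algorithms in fixed dimension $d\ge2$, a polynomial saving is possible exactly for the analytic kernels with a rational derivative.

Three questions remain open here. For algebraic, non-rational derivatives, our lower bound falls short of brute force by a logarithmic factor and covers only errorless algorithms. On the line we have treated only the Gaussian kernel. Finally, our hard inputs have extremely small gaps between scores, and we prove nothing about inputs of bounded precision.

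## 9. REFERENCES

[1] D. Ajwani, S. Ray, R. Seidel, and H. R. Tiwary. On computing the centroid of the vertices of an arrangement and related problems. In *WADS*, 2007.

[2] J. Alman, T. Chu, A. Schild, and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. In *FOCS*, 2020.

[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.

[4] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*, 2017.

[5] M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

[6] P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4, 2004.

[7] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[8] C.-L. Chang. Metric 1-median selection: Query complexity vs. approximation ratio. arXiv:1509.05662.

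[9] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. In *FOCS*, 2020.

[10] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11, 1982.

[11] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[12] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 1994.

[13] L. Greengard and J. Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12, 1991.

[14] D. Grigoriev and N. Vorobjov. Complexity lower bounds for computation trees with elementary transcendental function gates. *Theoretical Computer Science*, 157, 1996.

[15] M. Hua, J. Pei, A. W. C. Fu, X. Lin, and H.-F. Leung. Efficiently answering top-k typicality queries on large databases. In *VLDB*, 2007.

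[16] M. Hua, J. Pei, A. W. C. Fu, X. Lin, and H.-F. Leung. Top-k typicality queries and efficient query answering methods on large databases. *The VLDB Journal*, 18:809–835, 2009.

[17] G. Moroz and B. Aronov. Computing the distance between piecewise-linear bivariate functions. In *SODA*, 2012.

[18] J. Newling and F. Fleuret. A sub-quadratic exact medoid algorithm. In *AISTATS*, 2017.

[19] M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. In *ESA*, 2004.

[20] M. O. Rabin. Proving simultaneous positivity of linear forms. *Journal of Computer and System Sciences*, 6, 1972.

[21] M. I. Shamos and G. Yuval. Lower bounds from complex function theory. In *FOCS*, 1976.

[22] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. In *FOCS*, 1991.

[23] R. Williams. Faster all-pairs shortest paths via circuit complexity. In *STOC*, 2014.
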